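# Estimation of conditional variance functions from a time series that has survived

Claude

*Autonomous unpublished manuscript*

## Summary

A time series is often available only because it has not exploded or crossed a barrier. We study a nonparametric first-order autoregression with normal errors, whose mean and variance functions are twice continuously differentiable and lie within known bounds. One path is observed, conditionally on its remaining in a known compact interval. We determine exactly when such a path identifies the model. For identifiable models satisfying a rank condition, we construct an asymptotically normal estimator of the conditional variance that attains a convolution bound. For these models the hazard of exit is estimated at rate $n^{-1/2}$, although no exit is observed. We also obtain the optimal local rate for the variance at every identifiable model, and list the models at which it is slower than $n^{-2/5}$. At an identifiable martingale whose reciprocal variance is not affine, this rate is $n^{-1/3}$, whereas $n^{-2/5}$ is attained if the mean is given. Survival can therefore destroy adaptation to an unknown regression function, even a smooth one.

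*Some key words:* ARCH; Conditional variance; Efficient estimator; Nonlinear time series; Quasi-stationarity; Singular information; Survivorship bias.

## 1. Introduction

Fan & Yao (1998) showed that, for a stationary and absolutely regular series, smoothing squared residuals estimates a conditional variance as accurately as smoothing the true squared errors. Hall & Carroll (1989) and Ruppert et al. (1997) gave related results for independent data. Later minimax theory found that this adaptation fails, in rate, only when the regression function is very rough (Wang et al., 2008; Shen et al., 2020). None of this work allows the series to have been selected by its outcome.

Example 3 of Fan & Yao (1998) shows how such selection arises. It concerns the model $X_{t+1}=0{\cdot}235X_t(16-X_t)+e_t$ with normal errors. The quadratic is bounded above, so each step has a probability, bounded away from zero, of sending the series far along the negative axis, from where it can diverge. There is no stationary solution, and a very long bounded path from this model is a survivor. The same can be said of a market that has not closed or a population that has not died out. We ask whether the variance function can be recovered from one survivor, and whether it then matters that the regression function is unknown.

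Let
$$X_{t+1}=m(X_t)+\sigma(X_t)\varepsilon_{t+1},\tag{1·1}$$
where the $\varepsilon_t$ are independent and standard normal. We observe $X_0,\ldots,X_n$ conditionally on all of them lying in a known compact interval $D$. Probability statements about estimators refer to this conditional law. Some assumption on the error tails is needed, since a survivor reveals only errors in a bounded range. By an affine change of scale we take $D=[0,1]$, and integrals over states are over $D$.

Brown, Goetzmann & Ross (1995) described the spurious effects that survival produces in financial series. The limiting law of a survivor is classical (Darroch & Seneta, 1965). The closest statistical work that we know is by Braunsteins, Hautphenne & Minuesa (2022a, b), who studied branching processes conditioned on non-extinction. They found the limits of uncorrected estimators and constructed consistent estimators in parametric models. Bibbona & Ditlevsen (2013) treated parametric diffusions killed at a threshold, and Chazottes et al. (2020) estimated the resilience of large quasi-stationary populations.

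Here both $m$ and $\sigma^2$ are unknown functions, and we obtain lower as well as upper bounds. Two features distinguish the problem from stationary regression. First, the frequency of visits near $x$ carries first-order information about $\sigma^2(x)$. Secondly, at certain models, martingales among them, ignorance of $m$ changes the rate of convergence.

Section 2 gives the estimators and the main theorems, § 3 makes comparisons with other estimators, and § 4 treats examples. Conditions and proofs are in the appendices.

## 2. Main results

### 2·1. *Identification*

Write $\beta=(m,\sigma^2)^{\rm T}$, $T(y)=(y,y^2)^{\rm T}$ and $\eta=(m/\sigma^2,-1/(2\sigma^2))^{\rm T}$. The normal density with parameter $\beta$ is
$$k_\beta(y)=\exp\{\eta^{\rm T}T(y)-A(\eta)\},\qquad A(\eta)=-\frac{\eta_1^2}{4\eta_2}+\frac12\log\Big(-\frac{\pi}{\eta_2}\Big).$$
The kernel $k(x,y)=k_{\beta(x)}(y)$ is continuous and positive on $D^2$. By the theorem of Jentzsch (1912), there are $\lambda\in(0,1)$ and positive continuous functions $l$ and $r$ with
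$$\int k(x,y)r(y)\,dy=\lambda r(x),\qquad \int l(x)k(x,y)\,dx=\lambda l(y),\qquad \int lr=1 .$$
The number $1-\lambda$ is the limiting hazard of exit per step. Away from its two ends, a survivor behaves like a stationary Markov chain whose transition density, marginal density and density of consecutive pairs are
$$q(x,y)=\frac{k(x,y)r(y)}{\lambda r(x)},\qquad p=lr,\qquad f(x,y)=\lambda^{-1}l(x)k(x,y)r(y).\tag{2·1}$$

Split $\eta$ into its level $\theta=\int\eta$ and its shape $\zeta=\eta-\theta$. The vector
$$T^*(y)=(-36+192y-180y^2,\ 30-180y+180y^2)^{\rm T}$$
satisfies $\int T^*=0$ and $\int T^*T^{\rm T}=I$. It follows from (2·1) that, with a suitable scaling of $r$,
$$u(y)\equiv r(y)e^{\theta^{\rm T}T(y)}=\exp\int\log f(x,y)\,dx,\qquad \zeta(x)=\int T^*(y)\log\frac{f(x,y)}{u(y)}\,dy.\tag{2·2}$$
Thus the shape is always identified. This is the familiar invariance of odds ratios under selection; see Liang & Qin (2000). If $B(\xi)=\log\int e^{\xi^{\rm T}T(y)}u(y)\,dy$, then
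$$q(x,y)=e^{\zeta(x)^{\rm T}T(y)-B\{\zeta(x)\}}u(y),\qquad l(y)=e^{\theta^{\rm T}T(y)}\int p(x)e^{\zeta(x)^{\rm T}T(y)-B\{\zeta(x)\}}dx.\tag{2·3}$$

To recover the level, we use the fact that the selection weight $r$ is generated by the model itself. For $c\in\mathbb R^2$ put
$$R_c(x)=A\{\zeta(x)+c\}-c^{\rm T}T(x)-B\{\zeta(x)\}+\log u(x).$$
This function is determined by $f$, and the equation defining $r$ says that $R_\theta\equiv-\log\lambda$. Hence, for $v=(a,b)^{\rm T}$ with $2b\sigma^2<1$ on $D$,
$$R_{\theta+v}=\Psi_v-\log\lambda,\tag{2·4}$$
where $\Psi_v=A(\eta+v)-A(\eta)-v^{\rm T}T$. Explicitly,
$$\Psi_v(x)=a(m-x)+b(m^2-x^2)-\frac12\log(1-2b\sigma^2)+\frac{(a+2bm)^2\sigma^2}{2(1-2b\sigma^2)}.\tag{2·5}$$
The shifted model, with natural parameter $\eta+v$, has mean and variance functions
$$m_v=\frac{m+a\sigma^2}{1-2b\sigma^2},\qquad \sigma_v^2=\frac{\sigma^2}{1-2b\sigma^2}.\tag{2·6}$$

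**Theorem 1.** *Consider two models $\eta$ and $\eta'$ satisfying Conditions 1 and 2 of Appendix 1. If $\eta'-\eta$ is a constant $v$ and $\Psi_v$ is constant on $D$, their likelihood ratio is bounded away from zero and infinity, uniformly in $n$. In every other case there is a test between them whose error probabilities both tend to zero.*

We therefore call the model *identifiable* if $\Psi_v$ is constant only for $v=0$. Let
$$d_1(x)=m(x)-x,\qquad d_2(x)=m^2(x)+\sigma^2(x)-x^2$$
be the expected increments of $X_t$ and $X_t^2$ under (1·1). We call the model *nonsingular* if $1$, $d_1$ and $d_2$ are linearly independent on $D$.

### 2·2. *The estimators*

Let $\|g\|$ be the $L^2(D)$ distance from $g$ to the constants, and put
$$\|g\|_*^2=\sum_{j\geqslant1}4^{-j}\Big\{\int g(z)\cos(j\pi z)\,dz\Big\}^2 .$$
Both seminorms vanish only on constants. Let $W_h(z)=h^{-1}W(z/h)$ for a kernel $W$ and a bandwidth $h$. Define
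$$s(\beta,y)=\frac{\partial\log k_\beta(y)}{\partial\beta}=\Big(\frac{y-m}{\sigma^2},\ \frac{(y-m)^2-\sigma^2}{2\sigma^4}\Big)^{\rm T},$$
$$M(z,\beta)=\frac{l(z)}\lambda\int s(\beta,y)k_\beta(y)r(y)\,dy,\qquad J(z,\beta)=\frac{l(z)}\lambda\int s(\beta,y)s(\beta,y)^{\rm T}k_\beta(y)r(y)\,dy.$$

**Algorithm**

1. Let $\hat f$ be the histogram of the pairs $(X_t,X_{t+1})$ on an $N\times N$ grid, with $N=\lceil n^{1/4}\rceil$. Substitute it for $f$ to obtain $\hat p=\int\hat f\,dy$, $\hat u$, $\hat\zeta$, $\hat B$ and $\hat R_c$.
2. Let $\hat\theta$ minimise $\|\hat R_c\|_*$ over those $c$ for which $\hat\zeta+c$ takes its values in the rectangle $\mathcal H$ of Condition 3. Put $\hat\lambda=\exp(-\int\hat R_{\hat\theta})$. Obtain $\hat r$ and $\hat l$ from (2·2) and (2·3), and hence $\hat M$ and $\hat J$.
3. Let $\tilde\zeta(z)$ solve
$$\nabla\hat B\{\tilde\zeta(z)\}=\sum_tW_h(X_t-z)T(X_{t+1})\Big/\sum_tW_h(X_t-z).$$
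Let $\tilde\beta(z)=(\tilde m(z),\tilde\sigma^2(z))^{\rm T}$ correspond to the natural parameter $\tilde\zeta(z)+\hat\theta$.
4. Let $\check\beta$ be the affine function that agrees with $\tilde\beta$ at $x\pm h$. Define $\hat\sigma^2(x)$ as the second component of
$$\hat\beta(x)=\check\beta(x)+\hat J\{x,\check\beta(x)\}^{-1}U_n,$$
where
$$U_n=\frac1n\sum_tW_h(X_t-x)s\{\check\beta(X_t),X_{t+1}\}-\int W_h(z-x)\hat M\{z,\check\beta(z)\}\,dz.\tag{2·7}$$

Sums run over $0\leqslant t<n$. In the theorems below the estimators are well defined with probability tending to one, and they may be given any value otherwise. Step 4 smooths residuals and squared residuals. It is a scoring step for a local likelihood of the type that Loader (1996) used for densities, applied here to $f$.

### 2·3. *Asymptotic normality and efficiency*

Write $J=J\{x,\beta(x)\}$, a positive definite matrix, and $\sigma_W^2=\int t^2W(t)\,dt$. For a twice continuously differentiable $\phi:\mathbb R\to\mathbb R^2$ with compact support, consider the models
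$$\beta_{n,\phi}(z)=\beta(z)+(nh)^{-1/2}\phi\{(z-x)/h\}.\tag{2·8}$$
Call an estimator $V_n$ *regular for $W$* if, under (2·8),
$$(nh)^{1/2}\Big\{V_n-\int W_h(z-x)\sigma^2_{n,\phi}(z)\,dz\Big\}$$
has a limit law that does not depend on $\phi$. Such estimators share the same smoothing bias, so their variability can be compared.

**Theorem 2.** *Let Conditions 1–4 hold, and let the model be identifiable and nonsingular. Then $\hat\lambda-\lambda=O_p(n^{-1/2})$ and, in distribution,*
$$(nh)^{1/2}\Big\{\hat\sigma^2(x)-\sigma^2(x)-\frac{h^2}2\sigma_W^2(\sigma^2)''(x)\Big\}\to N\Big(0,\ (J^{-1})_{22}\int W^2\Big).$$
*The estimator $\hat\sigma^2(x)$ is regular for $W$. The limit law of any estimator regular for $W$ is the convolution of this normal law with another distribution.*

*Remark 1.* The bias is the one found by Fan & Yao (1998). Without selection, $J$ would be $p(x)\,\mathrm{diag}\{\sigma^{-2}(x),\tfrac12\sigma^{-4}(x)\}$, which gives their variance for normal errors.

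### 2·4. *Rates at singular models*

We say that a rate $\rho_n$ *cannot be improved* for a given quantity if there are models $\beta_n$ with the following properties. They are bounded in $C^2(D)$ and converge uniformly to $\beta$; their laws and that of $\beta$ are mutually contiguous; and the quantity differs between $\beta_n$ and $\beta$ by at least a positive multiple of $\rho_n$. No estimator can then have error $o_p(\rho_n)$ under both $\beta$ and $\beta_n$.

As in Donoho & Liu (1991), the rate is given by a modulus of continuity. With $v=(a,b)^{\rm T}$ ranging over a small closed square centred at zero, let
$$\omega(\delta)=\max\{|b|:\|\Psi_v\|\leqslant\delta\}.$$

**Theorem 3.** *Let Conditions 1–4 hold, and let the model be identifiable. Then $\omega(\delta)\asymp\delta^\gamma$ as $\delta\to0$, for a rational $\gamma\in(0,1]$, and*
$$\tilde\sigma^2(x)-\sigma^2(x)=O_p(n^{-2/5}+n^{-\gamma/2}).$$
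*This rate cannot be improved. Moreover, $\gamma\leqslant2/3$ if one of the following holds on $D$, and $\gamma=1$ otherwise:*

(i) *$d_2$ is an affine function of $d_1$;*

(ii) *$d_1\equiv0$, that is, the model is a martingale;*

(iii) *$d_1$ is constant and $\sigma^2$ is affine.*

**Theorem 4.** *Let Conditions 1–4 hold, and let the model be identifiable. Suppose that $m(z)=z$ on $D$ and that $1/\sigma^2$ is not affine. Then*
$$\tilde m(x)-m(x)=O_p(n^{-1/6}),\qquad \tilde\sigma^2(x)-\sigma^2(x)=O_p(n^{-1/3}),\qquad \hat\lambda-\lambda=O_p(n^{-1/2}).$$
*The first two rates cannot be improved.*

*Remark 2.* The exponents can be explained as follows. For a martingale, multiplying $k(x,y)$ by $(1+ay)/(1+ax)$ preserves its integral over the real line and leaves $q$ unchanged. The product is not a normal density. However, $1+ay$ differs from $\exp(ay-a^2y^2/2)$ by only $O(a^3)$ on $D$, and the latter factor does preserve normality. Thus the mean can move by order $a$ and the variance by order $a^2$, while the limiting chain moves by order $a^3$. The alternatives are as smooth as $\sigma^2$, so further smoothness assumptions do not help. Singular information and rates such as $n^{-1/6}$ are known in parametric selection models (Lee & Chesher, 1986; Rotnitzky et al., 2000).

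## 3. Other estimators

### 3·1. *Uncorrected estimators*

The target of an ordinary residual-based smoother is the variance of $q(x,\cdot)$. By (2·3) this is $B_{11}\{\zeta(x)\}$, where $B_{11}=\partial^2B/\partial\xi_1^2$. If $\sigma$ is constant, then $\zeta=((m-\int m)/\sigma^2,0)^{\rm T}$. The function $B_{11}(\cdot,0)$ is analytic, positive and tends to zero at infinity, so it is constant on no interval. The limiting chain is therefore heteroscedastic for every homoscedastic model whose mean is not constant.

### 3·2. *Estimators that condition on the regressor*

Let $\mu$ and $\Sigma$ be the mean and covariance matrix of $s\{\beta(x),Y\}$ when $Y$ has density $q(x,\cdot)$. Then
$$J=p(x)\Sigma+p(x)\mu\mu^{\rm T}.$$
The matrix $\Sigma$ is the Fisher information in the conditional law, with $r$ treated as known. The second term comes from the marginal density of the regressor. If a local change in $\beta$ makes a region more dangerous, survivors visit that region less often. This is why (2·7) centres the score by an integral instead of a sum over the $X_t$.

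The gain can be large. Suppose that $m$ and $\sigma$ happen to be constant and that $D=[m-\kappa\sigma,m+\kappa\sigma]$. This model is identifiable and nonsingular. The information about $\sigma^2(x)$ is multiplied by $E(\varepsilon^2-1)^2/\mathrm{var}(\varepsilon^2)$, where $\varepsilon$ is standard normal truncated to $[-\kappa,\kappa]$. The factor is about $7$ when $\kappa=1$, and tends to infinity as $\kappa\to0$.

### 3·3. *Estimation with the regression function given*

Since $\eta_1+2m\eta_2=0$, a statistician who knows $m$ can replace $\hat\theta$ in Step 3 by the minimiser over $c$ of
$$\int\{\hat\zeta_1+c_1+2m(\hat\zeta_2+c_2)\}^2 .$$
Denote the resulting variance estimator by $\tilde\sigma_m^2(x)$.

**Proposition 1.** *If Conditions 1, 2 and 4 hold and $m$ is not constant, then $\tilde\sigma_m^2(x)-\sigma^2(x)=O_p(n^{-2/5})$. The same rate holds under any contiguous sequence of shifted models $\eta+v_n$ with $v_n\to0$, when $m_{v_n}$ is given.*

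The slow rates in Theorems 3 and 4 are proved using just such sequences. Whenever $m$ is not constant, they are therefore a cost of not knowing the regression function.

## 4. Examples

Our criteria are invariant under affine changes of scale, so $D$ may be any compact interval.

*Example 1.* In the quadratic model of § 1, $\sigma$ is constant. If $\Psi_v$ is constant, the coefficient of $x^4$ in (2·5) gives $b=0$, and that of $x^2$ then gives $a=0$. The polynomials $1,d_1,d_2$ have degrees $0,2,4$. Theorem 2 therefore applies.

*Example 2.* Let $m(x)=\varphi x$ with $0<|\varphi|<1$, and let $\sigma$ be constant. Then $\Psi_v$ is constant for $a=0$ and $1-2b\sigma^2=\varphi^2$. A survivor cannot consistently distinguish this stable autoregression from the explosive one with mean $x/\varphi$ and variance $\sigma^2/\varphi^2$.

*Example 3.* Suppose that $m$ and $\sigma^2$ are algebraic functions and that $\sigma^2$ is not constant. The logarithm of a nonconstant algebraic function is not algebraic, so constancy of (2·5) forces $b=0$. The model is thus identifiable unless $m-x+a\sigma^2/2$ is constant for some $a\ne0$.

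In particular, the ARCH model with $m(x)=\varphi x$ and $\sigma^2(x)=\alpha_0+\alpha_1x^2$, where $\alpha_0,\alpha_1>0$, is identifiable. Here $d_1=(\varphi-1)x$ and $d_2=\alpha_0+(\varphi^2+\alpha_1-1)x^2$. When $\varphi^2+\alpha_1=1$,
$$\Psi_v=b\alpha_0+ad_1+b^2(2m^2\sigma^2+\sigma^4)+o(|a|+b^2),$$
so that $\gamma=1/2$. The optimal rate for $\sigma^2(x)$ in the nonparametric model is therefore $n^{-1/4}$ if $\varphi^2+\alpha_1=1$, is $n^{-1/3}$ if $\varphi=1$, and is $n^{-2/5}$ otherwise.

Theorem 4 also covers a martingale on $D\subset(0,\infty)$ with volatility proportional to $x^{1{\cdot}38}$, the power that Fan & Yao (1998) fitted to Treasury Bill yields.

## Appendix 1

### *Regularity conditions*

*Condition 1.* The functions $m$ and $\sigma^2$ are twice continuously differentiable on $D$, and $\sigma^2>0$. The point of estimation $x$ is interior to $D$.

*Condition 2.* Before conditioning, the errors are independent standard normal variables, independent of $X_0$. The density $p_0$ of $X_0$ is bounded away from zero and infinity on $D$. It need not be known, and is held fixed when models are compared.

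*Condition 3.* The range of $\eta$ lies in the interior of a known compact rectangle $\mathcal H\subset\mathbb R\times(-\infty,0)$.

*Condition 4.* The kernel $W$ is a bounded symmetric density supported on $[-1,1]$, and $h\asymp n^{-1/5}$.

## Appendix 2

### *Proofs*

The letter $C$ denotes a constant that may depend on the model and may change from line to line. The equations defining $l$ and $r$ show that they are twice continuously differentiable. So are $p$, $q$, $f$ and $u$, which are also bounded away from zero. For a bounded function $g$ on $D^2$, put
$$S(g)=\sum_t\Big\{g(X_t,X_{t+1})-\int gf\Big\}.$$
For a bounded $\phi:\mathbb R\to\mathbb R^2$ with compact support, let $Z_n(\phi)=S(g_n)$, where
$$g_n(z,y)=(nh)^{-1/2}\phi\{(z-x)/h\}^{\rm T}s\{\beta(z),y\}.$$

**Lemma 1.** (a) *We have $ES(g)^2\leqslant Cn\int g^2$.*

(b) *If $|g|\leqslant K$, then $Ee^{S(g)}\leqslant C_K\exp(C_Kn\int g^2)$.*

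(c) *In distribution, $Z_n(\phi)\to N(0,\int\phi^{\rm T}J\phi)$.*

*Proof.* The density of the observed path relative to the stationary chain with transition density $q$ is proportional to
$$p_0(X_0)/\{l(X_0)r(X_n)\}.\tag{A2·1}$$
It is bounded above and below uniformly in $n$, so (a) and (b) need only be proved for that chain.

Let $Q$ be its transition operator, and put
$$\bar g(z)=\int g(z,y)q(z,y)\,dy,\qquad G=\sum_{j\geqslant0}Q^j\Big(\bar g-\int gf\Big).$$
Since $q$ is bounded above and below, Doeblin's contraction gives $\sup|G-\bar g|\leqslant C\int|g|$. Define $\xi(z,y)=g(z,y)-\int gf+G(y)-G(z)$. The variables $\xi_t=\xi(X_t,X_{t+1})$ are martingale differences, and
$$S(g)=\sum_t\xi_t+G(X_0)-G(X_n).$$
The $L^2$ and supremum norms of $\xi$ and $G$ are at most $C$ times those of $g$. This gives (a).

Given $X_0,\ldots,X_{t-1}$, the pair $(X_t,X_{t+1})$ has a bounded density and $\xi_t$ has mean zero. The conditional mean of $e^{2\xi_t}$ is therefore at most $1+C_K\int g^2$. Separate even and odd $t$ by the Cauchy–Schwarz inequality and condition successively to obtain (b).

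For $g=g_n$ we have, uniformly,
$$\xi(z,y)=\{g(z,y)-\bar g(z)\}+\bar g(y)+O\{(h/n)^{1/2}\}.$$
The second moments of the first two terms add to $\int g^2f$. Their product is $O\{(nh)^{-1}\}$ and vanishes outside a set of area $O(h^2)$. Hence
$$nE\xi_t^2=n\int g_n^2f+o(1)\to\int\phi^{\rm T}J\phi.$$
Also $\sup|\xi|\to0$, and (a) applied to $\xi^2$ shows that $\sum\xi_t^2-nE\xi_0^2\to0$ in probability. The martingale central limit theorem (Hall & Heyde, 1980, Theorem 3.2) gives (c) for the stationary chain.

Deleting the first and last $\lceil\log n\rceil$ summands changes $Z_n(\phi)$ by $o(1)$. By uniform ergodicity of the chain and its reversal, the remaining block is asymptotically independent of $(X_0,X_n)$ in total variation. Reweighting by (A2·1) thus leaves the limit unchanged. □

Call $\hat g$ a *good* estimator of a Lipschitz function $g$, on $D$ or $D^2$, if
$$\sup|\hat g-g|=o_p(1),\qquad \int|\hat g-g|^2=O_p(n^{-1/2}),\qquad \int\psi\,(\hat g-g)=O_p(n^{-1/2}),$$
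the last for every Lipschitz $\psi$ with values in a separable Hilbert space. Vectors are treated componentwise.

**Lemma 2.** (a) *The estimators $\hat f$, $\hat p$, $\hat u$ and $\hat\zeta$ are good.*

(b) *Let $\hat g$ be good and let $\mathcal K$ be a compact rectangle. Let $\Phi(z,w,c)$, with values in $\mathbb R$ or $\ell^2$, be infinitely differentiable near $\{(z,g(z),c):c\in\mathcal K\}$. Then*
$$\int\Phi\{z,\hat g(z),c\}\,dz-\int\Phi\{z,g(z),c\}\,dz$$
*and its derivatives in $c$ are $O_p(n^{-1/2})$, uniformly on $\mathcal K$.*

*Proof.* Let $\Pi$ denote averaging over histogram cells, so that $\sup|\Pi f-f|\leqslant C/N$. Lemma 1(a) gives $E\int(\hat f-\Pi f)^2\leqslant CN^2/n$. Lemma 1(b), applied to small multiples of cell indicators, gives, for each $\epsilon>0$,
$$\mathrm{pr}(\sup|\hat f-\Pi f|>\epsilon)\leqslant CN^2\exp(-c_\epsilon n/N^2)\to0,$$
with $c_\epsilon>0$. Further,
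$$\int\psi(\hat f-f)=n^{-1}S(\Pi\psi)-\int(\psi-\Pi\psi)(f-\Pi f).$$
The first term is $O_p(n^{-1/2})$ by Lemma 1(a), summed over an orthonormal basis, and the second is $O(N^{-2})$. Thus $\hat f$ is good.

Goodness is preserved when a coordinate is integrated out or a dummy coordinate is added. It is also preserved by smooth real-valued maps $\Phi$, because
$$\Phi(z,\hat g)-\Phi(z,g)=\partial_w\Phi(z,g)(\hat g-g)+O(|\hat g-g|^2)$$
and the coefficient of $\hat g-g$ is Lipschitz. This proves (a).

For (b), use the same expansion, regarding $\Phi(z,w,\cdot)$ as an element of a Sobolev space of high order on $\mathcal K$. Then apply the Sobolev embedding. □

*Proof of Theorem 1.* The transition density of the shifted model is
$$k(z,y)\exp\{v^{\rm T}T(y)-v^{\rm T}T(z)-\Psi_v(z)\}.$$
Its likelihood ratio to the original model, given survival, is therefore
$$L_n=\frac{e^{Y_n}}{Ee^{Y_n}},\qquad Y_n=v^{\rm T}\{T(X_n)-T(X_0)\}-S(\Psi_v).\tag{A2·2}$$
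If $\Psi_v$ is constant, $Y_n$ is bounded.

If two models have the same $f$, they have the same $\zeta$ by (2·2), so they differ by a constant $v$. They also have the same functions $R_c$, and (2·4) shows that $\Psi_v$ is constant. In all other cases their densities $f$ differ, and $\hat f$ provides a consistent test. □

We use two facts from real analytic geometry (Bierstone & Milman, 1988; van den Dries & Miller, 1996). First, a point in the closure of a semianalytic set is the initial point of an analytic arc that otherwise lies in the set. Secondly, a bounded positive function of $\delta\in(0,\delta_0)$ with subanalytic graph is asymptotic to a multiple of a rational power of $\delta$ as $\delta\to0$.

**Lemma 3.** *For $v$ near zero, $\|\Psi_v\|\leqslant C\|\Psi_v\|_*$. If the model is identifiable, $\omega(\delta)\asymp\delta^\gamma$ for a rational $\gamma\in(0,1]$.*

*Proof.* The map $v\mapsto\Psi_v$ is analytic with values in $C(D)$, so both squared seminorms are analytic in $v$. If the inequality fails, the origin lies in the closure of the semianalytic set
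$$\{(v,e):\|\Psi_v\|_*^2<e\|\Psi_v\|^2\}.$$
Take an analytic arc $(v(t),e(t))$ from the origin into this set. Modulo constants, $\Psi_{v(t)}=t^j\psi+O(t^{j+1})$ for some $j$ and some nonconstant $\psi$. The ratio of the two seminorms then has a positive limit, contradicting $e(t)\to0$.

The function $\omega$ is the maximum of $|b|$ over the fibres of a compact semianalytic set, and so is subanalytic. Identifiability gives $\omega(\delta)\to0$, so that $\gamma>0$. The bound $\|\Psi_v\|\leqslant C|v|$ gives $\gamma\leqslant1$. □

**Lemma 4.** *Under Conditions 1, 2 and 4, $\tilde\zeta(z)-\zeta(z)=O_p(n^{-2/5})$ for $z=x$ and $z=x\pm h$. If also Condition 3 holds and the model is identifiable, then $\hat v=\hat\theta-\theta$ satisfies*
$$\hat v=o_p(1),\qquad\|\Psi_{\hat v}\|=O_p(n^{-1/2}),\qquad \log(\hat\lambda/\lambda)=-\int\Psi_{\hat v}+O_p(n^{-1/2}).$$

*Proof.* By Lemma 2, $\hat B-B$ and its derivatives are $O_p(n^{-1/2})$ on compact sets. By (2·3), the mean of $T$ under $q(z,\cdot)$ is $\nabla B\{\zeta(z)\}$. Lemma 1(a) and a Taylor expansion show that the ratio in Step 3 equals this mean plus $O_p\{h^2+(nh)^{-1/2}\}$. The Hessian of $B$ is positive definite and $\hat B$ is strictly convex, so the first claim follows from the inverse function theorem.

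Enlarge $\mathcal H$ slightly to a compact rectangle $\mathcal H'$ in the same half-plane, and let $\mathcal K=\{c:\zeta(D)+c\subset\mathcal H'\}$. With probability tending to one, the set searched in Step 2 contains $\theta$ and lies in $\mathcal K$. Replacing $\hat B$ by $B$ changes $\hat R_c$ uniformly by $O_p(n^{-1/2})$. Apply Lemma 2(b), using the smooth $\ell^2$-valued function $(2^{-j}\cos j\pi z)_{j\geqslant0}$, to obtain
$$\sup_{c\in\mathcal K}\Big\{\|\hat R_c-R_c\|_*+\Big|\int(\hat R_c-R_c)\Big|\Big\}=O_p(n^{-1/2}).$$
By (2·4) and the definitions in Step 2, this gives $\|\Psi_{\hat v}\|_*=O_p(n^{-1/2})$ and the formula for $\hat\lambda$. Identifiability and compactness imply $\hat v=o_p(1)$. Lemma 3 completes the proof. □

Expanding (2·5) gives, uniformly on $D$ as $v\to0$,
$$\Psi_v=ad_1+bd_2+\tfrac12a^2\sigma^2+O(|ab|+b^2).\tag{A2·3}$$

*Proof of Theorem 2.* Nonsingularity and (A2·3) give $|v|\leqslant C\|\Psi_v\|$ near zero. By Lemma 4, $\hat\theta$ and $\hat\lambda$ have errors $O_p(n^{-1/2})$. Lemma 2(b) then shows that $\hat l-l$, $\hat M-M$ and $\hat J(\cdot,\cdot)-J(\cdot,\cdot)$ are $O_p(n^{-1/2})$, uniformly on compact sets.

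By Lemma 4, on $[x-h,x+h]$ the error $e=\check\beta-\beta$ has the form
$$e(z)=e_0+e_1(z-x)/h+e_2(z).$$
Here $e_0$ and $e_1$ are $O_p(h^2)$, and $e_2$ is a nonrandom interpolation error of order $h^2$. Write $\dot s=\partial s/\partial\beta^{\rm T}$. At $\beta=\beta(z)$,
$$M(z,\beta)=\int s f(z,y)\,dy,\qquad \frac{\partial M(z,\beta)}{\partial\beta^{\rm T}}=\int\dot s f(z,y)\,dy+J(z,\beta).$$

Expand (2·7) about $\beta(\cdot)$. The quadratic remainder is $O_p(h^4)$. The terms in $\dot s$ combine into three centred sums, one for each of $e_0$, $e_1$ and $e_2$, and each contributes $O_p(h^4)$ by Lemma 1(a). Since $J\{z,\beta(z)\}=J+O(h)$ and $n^{-1/2}=o(h^2)$,
$$U_n=n^{-1}S\{W_h(\cdot-x)s\}-J\int W_h(z-x)e(z)\,dz+o_p(h^2).$$
The symmetry of $W$ gives $\int W_h(z-x)\check\beta(z)\,dz=\check\beta(x)$. With $\phi_0=WJ^{-1}(0,1)^{\rm T}$, we obtain
$$(nh)^{1/2}\Big\{\hat\sigma^2(x)-\int W_h(z-x)\sigma^2(z)\,dz\Big\}=Z_n(\phi_0)+o_p(1).\tag{A2·4}$$
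Lemma 1(c) and a Taylor expansion of $\sigma^2$ give the normal limit.

Now let $\ell_n(z,y)$ be the logarithm of the ratio of the normal transition densities under $\beta_{n,\phi}$ and $\beta$. Given survival, the likelihood ratio is $L_n=e^{S(\ell_n)}/Ee^{S(\ell_n)}$. The difference $\ell_n-g_n$ is $O\{(nh)^{-1}\}$ and vanishes unless $|z-x|\leqslant Ch$. Lemma 1(a) therefore gives $S(\ell_n)=Z_n(\phi)+o_p(1)$. Lemma 1(b) bounds $Ee^{2S(\ell_n)}$, so $e^{S(\ell_n)}$ is uniformly integrable. Consequently
$$\log L_n=Z_n(\phi)-\frac12\int\phi^{\rm T}J\phi+o_p(1).\tag{A2·5}$$

As $Z_n$ is linear in $\phi$, this is local asymptotic normality for the inner product $\int\phi^{\rm T}J\psi$. Under (2·8), the target in (A2·4) changes by $(nh)^{-1/2}\int\phi_0^{\rm T}J\phi$. Le Cam's third lemma shows that $\hat\sigma^2(x)$ is regular for $W$. By the convolution theorem (van der Vaart & Wellner, 1996, Theorem 3.11.2), the limit law of every regular estimator has a centred normal factor with variance $\int\phi_0^{\rm T}J\phi_0=(J^{-1})_{22}\int W^2$. □

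*Proof of Theorem 3.* By Lemmas 3 and 4, the second component of $\hat v$ is $O_p(n^{-\gamma/2})$. Since $\tilde\sigma^2(x)=-1/[2\{\tilde\zeta_2(x)+\hat\theta_2\}]$, the upper bound follows.

The rate $n^{-2/5}$ cannot be improved, by (A2·5) with any $\phi$ whose second component is nonzero at the origin.

Next let $v_n\to0$ with $\|\Psi_{v_n}\|=O(n^{-1/2})$. Subtracting a constant from $\Psi_{v_n}$ does not change $S(\Psi_{v_n})$, so Lemma 1(b) gives $Ee^{\pm2Y_n}\leqslant C$ in (A2·2). Hence $EL_n^2$ and $EL_n^{-1}$ are bounded, and the models $\eta+v_n$ and $\eta$ are mutually contiguous. Choose $v_n$ to attain $\omega(n^{-1/2})$. By (2·6), $|\sigma^2_{v_n}(x)-\sigma^2(x)|\asymp n^{-\gamma/2}$, which completes the lower bound.

It remains to classify $\gamma$. Under (i), $a_0d_1+d_2$ is constant for some $a_0$. Along $v=t(a_0,1)^{\rm T}$ we have $\|\Psi_v\|=O(t^2)$, so $\gamma\leqslant1/2$. If (i) fails and $d_1$ is not constant, the model is nonsingular and $\gamma=1$.

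Suppose finally that (i) fails and $d_1\equiv c_0$. Then $d_2=\sigma^2+2c_0z+c_0^2$ is not constant. Neither is $\sigma^2$, since otherwise (2·5) would be constant for $b=0$ and every $a$. There are two cases.

If (ii) or (iii) holds, $\sigma^2-\kappa d_2$ is constant for some $\kappa\neq0$. Taking $b=-\kappa a^2/2$ in (A2·3) gives $\|\Psi_v\|=O(|a|^3)$, so $\gamma\leqslant2/3$.

If neither holds, $1$, $d_2$ and $\sigma^2$ are linearly independent. Then (A2·3) gives $|b|+a^2\leqslant C\|\Psi_v\|$ near zero, so $\gamma=1$. □

*Proof of Theorem 4.* Put $c=b+a^2/2$. When $m(z)=z$, (2·5) gives, uniformly in $z$,
$$\begin{aligned}\Psi_v(z)&=c\sigma^2(z)+2abz\sigma^2(z)+O(b^2+a^2|b|)\\&=c\sigma^2(z)-a^3z\sigma^2(z)+o(|c|+|a|^3).\end{aligned}$$
The functions $1$, $\sigma^2(z)$ and $z\sigma^2(z)$ are linearly independent because $1/\sigma^2$ is not affine. Near zero, therefore,
$$\|\Psi_v\|\asymp\sup|\Psi_v|\asymp|b+a^2/2|+|a|^3 .$$
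By Lemma 4, the components of $\hat v$ are $O_p(n^{-1/6})$ and $O_p(n^{-1/3})$, and $\hat\lambda-\lambda=O_p(n^{-1/2})$. The three upper bounds follow.

For $v_n=(n^{-1/6},-n^{-1/3}/2)^{\rm T}$ we have $\|\Psi_{v_n}\|=O(n^{-1/2})$, so the preceding proof gives mutual contiguity. By (2·6),
$$m_{v_n}(x)-m(x)\sim n^{-1/6}\sigma^2(x),\qquad \sigma^2_{v_n}(x)-\sigma^2(x)\sim-n^{-1/3}\sigma^4(x).\qquad\square$$

*Proof of Proposition 1.* Under the model $\eta+v$, with $m_v$ given, put $w_v=(1,2m_v)^{\rm T}$. The least-squares estimator of the level has error
$$-\Big(\int w_vw_v^{\rm T}\Big)^{-1}\int w_vw_v^{\rm T}(\hat\zeta-\zeta).$$
The inverse is bounded for small $v$ because $m$ is not constant. The weights $w_v(z)w_v(z)^{\rm T}$ are Lipschitz in $z$ with values in a Sobolev space of functions of $v$. As $\hat\zeta$ is good, the displayed expression is $O_p(n^{-1/2})$ under $\eta$, uniformly for small $v$.

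Together with the first part of Lemma 4, this proves the claim for $v=0$. All shifted models have the same shape $\zeta$, and contiguity preserves stochastic orders, so the claim also holds under $\eta+v_n$. □

## References

Bibbona, E. & Ditlevsen, S. (2013). Estimation in discretely observed diffusions killed at a threshold. *Scand. J. Statist.* **40**, 274–93.

Bierstone, E. & Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* **67**, 5–42.

Braunsteins, P., Hautphenne, S. & Minuesa, C. (2022a). Parameter estimation in branching processes with almost sure extinction. *Bernoulli* **28**, 33–63.

Braunsteins, P., Hautphenne, S. & Minuesa, C. (2022b). Consistent least squares estimation in population-size-dependent branching processes. arXiv preprint.

Brown, S. J., Goetzmann, W. N. & Ross, S. A. (1995). Survival. *J. Finance* **50**, 853–73.

Chazottes, J.-R., Collet, P., Martínez, S. & Méléard, S. (2020). Quasi-stationary distributions and resilience: what to get from a sample? *J. Éc. Polytech. Math.* **7**, 943–80.

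Darroch, J. N. & Seneta, E. (1965). On quasi-stationary distributions in absorbing discrete-time finite Markov chains. *J. Appl. Prob.* **2**, 88–100.

Donoho, D. L. & Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633–67.

Fan, J. & Yao, Q. (1998). Efficient estimation of conditional variance functions in stochastic regression. *Biometrika* **85**, 645–60.

Hall, P. & Carroll, R. J. (1989). Variance function estimation in regression: the effect of estimating the mean. *J. R. Statist. Soc.* B **51**, 3–14.

Hall, P. & Heyde, C. C. (1980). *Martingale Limit Theory and its Application*. New York: Academic Press.

Jentzsch, R. (1912). Über Integralgleichungen mit positivem Kern. *J. Reine Angew. Math.* **141**, 235–44.

Lee, L.-F. & Chesher, A. (1986). Specification testing when score test statistics are identically zero. *J. Economet.* **31**, 121–49.

Liang, K.-Y. & Qin, J. (2000). Regression analysis under non-standard situations: a pairwise pseudolikelihood approach. *J. R. Statist. Soc.* B **62**, 773–86.

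Loader, C. R. (1996). Local likelihood density estimation. *Ann. Statist.* **24**, 1602–18.

Rotnitzky, A., Cox, D. R., Bottai, M. & Robins, J. (2000). Likelihood-based inference with singular information matrix. *Bernoulli* **6**, 243–84.

Ruppert, D., Wand, M. P., Holst, U. & Hössjer, O. (1997). Local polynomial variance function estimation. *Technometrics* **39**, 262–73.

Shen, Y., Gao, C., Witten, D. & Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589–618.

van den Dries, L. & Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* **84**, 497–540.

van der Vaart, A. W. & Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

Wang, L., Brown, L. D., Cai, T. T. & Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646–64.
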